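\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lb}{\mathcal{L}_\beta}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Fe}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\pf}{\noindent{\bf Proof}\ \ }
\newcommand{\epf}{\hfill$\Box$\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\range}{range}

\title{Sharp Conditions for Global and Superlinear Convergence of Partially Feasible Distributed Methods for Linearly Constrained Smooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

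\begin{document}
\maketitle

\begin{abstract}
This paper studies nonconvex smooth problems whose blocks are coupled by linear equalities and inequalities. Partially feasible distributed sequential quadratic optimization (SQO) treats the equalities by one multiplier update per primal step, and the inequalities by dividing their slack among the blocks. We determine when each of these two devices works.

First, \emph{every} primal descent method for the augmented Lagrangian, including Jacobi and Gauss--Seidel schemes with changing metrics and line searches, finds an $\epsilon$-KKT point in $O(\epsilon^{-2})$ iterations with a fixed penalty, provided that the dual step size lies in an explicit window. No constraint qualification, range condition, smoothing or boundedness of multipliers is needed. Both ends of the window are sharp up to absolute constants. In particular, a dual step can be too small.

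Second, slack-sharing steps can approach a solution superlinearly from a strictly feasible point if and only if its active coupling inequalities can be released by one block at a time. We give a method that never solves the coupled quadratic subproblem and converges quadratically at every such solution satisfying the second-order sufficient condition. It allows equality constraints and needs neither linear independence nor strict complementarity.
\end{abstract}

\section{Introduction}
We study the $N$-block problem
\begin{equation}\label{P}
\begin{array}{ll}
\min & F(x):=\sum_{i=1}^N f_i(x_i)\\[2pt]
{\rm s.t.} & Bx:=\sum_{i}B_ix_i=a,\\[2pt]
& s(x):=\bar s-Ex=\bar s-\sum_{i}E_ix_i\geqslant0,\\[2pt]
& x\in\X:=\X_1\times\cdots\times\X_N,
\end{array}
\end{equation}
where the $f_i$ are smooth and possibly nonconvex, the $\X_i$ are polyhedra, $a\in\R^{m_1}$ and $\bar s\in\R^{m_2}$. The inequalities $s(x)\geqslant0$ are called \emph{shared}, and those defining the $\X_i$ are called \emph{private}. Points of $\Fe_+:=\{x\in\X:\ s(x)\geqslant0\}$ are \emph{partially feasible}. Power dispatch and resource allocation problems are typical instances.

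\subsection{ADMM and single-loop augmented Lagrangian methods}
The alternating direction method of multipliers (ADMM) and its relatives make one cheap pass over the augmented Lagrangian function (ALF) and then update the multiplier. With three blocks this may diverge even for convex problems \cite{CHYY}. Hong and Luo \cite{HL} proved that a sufficiently small dual step restores convergence for a class of convex problems with polyhedral structure.

For nonconvex problems, the standard analysis bounds each change of the multiplier by a primal step. This needs an unconstrained smooth block whose matrix satisfies a range condition \cite{WYZ}, which (\ref{P}) does not have in general. Zhang and Luo \cite{ZL} obtained the complexity $O(\epsilon^{-2})$ on arbitrary polyhedra for a projected gradient scheme, by adding a proximal term centered at a slowly moving average of the iterates. For more general nonsmooth terms, Maia et al.\ \cite{MGMS} obtain $O(\epsilon^{-3})$ under a Slater condition, with adaptive multiplier updates and a penalty that depends on $\epsilon$, and Li et al.\ \cite{LDHC} obtain $O(\epsilon^{-5/2})$ with an extrapolated multiplier update. The recent preprint \cite{FP} proves convergence with fixed parameters for two particular ADMM splittings. These analyses are each tied to specific primal updates. An SQO step, whose matrices and step length change at every iteration, offers little more than descent.

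\subsection{Distributed SQO methods}
Our starting point is the PFD-SQO method of Jian, Chen, Tang and Yin \cite{JCTY} for $N=2$. Each block solves its own quadratic optimization (QO) subproblem and may consume half of the current slack $s(x)$. A line search on the ALF follows. The analysis in \cite{JCTY} leaves two basic questions open.

The first concerns the equalities. As in \cite{JMXH,SS}, the multiplier moves opposite to the classical direction, which makes the ALF monotone. The convergence theorem then describes accumulation points of the primal-dual sequence, whose existence is assumed. \emph{Which multiplier steps make such a method converge without this assumption?}

The second concerns the inequalities. The method solves the full coupled QO whenever the multipliers of the two blocks disagree. Its superlinear rate is proved for problems without equalities, under linear independence (LICQ) and a strong second-order condition. \emph{Can slack-sharing steps themselves converge superlinearly?} Other fast decomposition methods \cite{HFD,EJHF,SEF} do not keep the coupling constraints satisfied, and their local theory uses LICQ and strict complementarity.

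\subsection{Contributions}
We answer both questions.

$\bullet$ Suppose that each primal step decreases the ALF by at least $\eta$ times its squared length, and by at least $1/M$ times a squared stationarity residual. Let $L$ be the Lipschitz constant of $\nabla F$, $\beta$ the penalty, and $\chi$ a Hoffman-type constant of the constraint matrices. If the dual step size $\xi$ satisfies
\begin{equation}\label{W}
10^4\,\frac{\chi^2L^2}{\eta}\ \leqslant\ \xi\ \leqslant\ \min\Big\{\beta,\ \frac{\beta^2}{10^4\chi^2M}\Big\},
\end{equation}
then the squared KKT residuals are summable from every starting point (Theorem \ref{T1}). This covers the method of \cite{JCTY} with the sign of its multiplier step reversed, and the direct multi-block ADMM.

$\bullet$ Under a {\L}ojasiewicz inequality, the iterates and the multipliers converge, linearly if the exponent is $1/2$ (Theorem \ref{T2}). For the sign-reversed method, this settles the first open problem listed in \cite{JCTY}.

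$\bullet$ Up to absolute constants, neither end of (\ref{W}) can be moved. For $\eta=L$, no multiplier rule of any kind works with a substantially smaller penalty than (\ref{W}) requires (Theorem \ref{T3}).

$\bullet$ We identify a property of a solution, \emph{accessibility}, which can be checked by linear programs within the blocks. Without it, every slack-sharing method converges at best linearly (Theorem \ref{T4}). With it, second-order sufficiency alone gives quadratic convergence (Theorem \ref{T5}).

The main tool is a new exact merit function. As in \cite{HL,ZL}, it adds a multiple of a duality gap to the ALF. Here the gap belongs to a \emph{linear} program, and it is regularized with respect to the cost vector. The resulting function does not depend on the primal method. Without inequalities it is of the type introduced by Di Pillo and Grippo \cite{DG}.

Section 2 defines the class of methods. Section 3 proves global convergence and the complexity bound, and Section 4 proves sharpness. Section 5 treats superlinear convergence, and Section 6 concludes.

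{\bf Notations}: $\|\cdot\|$ is the Euclidean or spectral norm, and $\|d\|_H^2=d^\top Hd$; $[z]_+$ is the positive part of $z$; $N_S(u)$ is the normal cone of $S$ at $u$; $G_I$ consists of the rows of $G$ indexed by $I$; $\cone G_I^\top=\{G_I^\top\mu:\mu\geqslant0\}$.

\section{Algorithm design}
Sections 2--4 deal with the problem
\begin{equation}\label{Q}
\min\ F(u)\quad{\rm s.t.}\quad r(u):=Au-b=0,\quad u\in\U:=\{u:\ Gu\leqslant h\},
\end{equation}
whose feasible set is denoted by $\Fe$. Here $F$ need not be separable. Problem (\ref{P}) takes this form in two ways:

(R1) $u=x$, $r(u)=Bx-a$ and $\U=\Fe_+$, as in \cite{JCTY};

(R2) $u=(x,s)$, $r(u)=(Bx-a,\ Ex+s-\bar s)$ and $\U=\X\times\R^{m_2}_+$.

\begin{assumption}\label{A1}
$A\neq0$, $\Fe\neq\emptyset$, $\nabla F$ is $L$-Lipschitz on $\U$ with $L>0$, and $F_{\rm low}:=\inf_{\Fe}F>-\infty$.
\end{assumption}

This assumption holds throughout. The ALF is
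\[
\Lb(u,\lambda)=F(u)-\lambda^\top r(u)+\tfrac\beta2\|r(u)\|^2,\qquad\beta>0.
\]
Let $P_I$ be the orthogonal projector onto $\ker G_I$, with $P_\emptyset$ the identity. Let $1/\chi$ be the smallest positive singular value that occurs among the matrices $AP_I$. Then, for every $I$,
\begin{equation}\label{chi}
\|w\|\leqslant\chi\|Aw\|\quad\text{if } w\in\ker G_I \text{ and } w\perp(\ker A\cap\ker G_I).
\end{equation}
The case $I=\emptyset$ also gives $\|Aw\|\leqslant\chi\|A^\top Aw\|$ for all $w$.

The following definition is a variant of the sufficient decrease and relative error conditions of \cite{ABS}. The auxiliary point $\tilde u$ allows line searches.

\begin{definition}
Let $0<\eta\leqslant M$ and $u,u^+\in\U$, and put $D=\Lb(u,\lambda)-\Lb(u^+,\lambda)$. We call $u^+$ an \emph{$(\eta,M)$-descent step} from $(u,\lambda)$ if
\begin{equation}\label{D1}
\eta\|u^+-u\|^2\leqslant D,
\end{equation}
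and there are $\tilde u\in\U$ and $e\in\nabla_u\Lb(\tilde u,\lambda)+N_\U(\tilde u)$ with
\begin{equation}\label{D2}
\|e\|+L\|\tilde u-u^+\|+\beta\|A^\top A(\tilde u-u^+)\|\leqslant\sqrt{MD}.
\end{equation}
\end{definition}

\noindent{\bf Algorithm 1}
\begin{description}
\item[Step 0 (Initial values)] Choose $\beta$, $\xi$, $u_0\in\U$ and $\lambda_0$. Set $k=0$.
\item[Step 1 (Primal step)] Let $u_{k+1}$ be any $(\eta,M)$-descent step from $(u_k,\lambda_k)$, with associated $D_k$, $\tilde u_k$ and $e_k$.
\item[Step 2 (Dual step)] Set $\lambda_{k+1}=\lambda_k-\xi r(u_{k+1})$. Increase $k$ and return to Step 1.
\end{description}

The rule in Step 1 may change arbitrarily from one iteration to the next. The update in \cite{JCTY} corresponds to $\xi<0$.

We now verify the definition for SQO steps. Write $A_i$ for the column blocks of $A$; there are at most $N+1$ of them. Let $H$ be block diagonal with $\kappa_1I\preceq H\preceq\kappa_2I$, where $\kappa_1>0$. Consider
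\begin{equation}\label{QO}
\min_d\ \nabla_u\Lb(u,\lambda)^\top d+\tfrac12\|d\|_\HH^2\quad{\rm s.t.}\quad u+d\in\U,
\end{equation}
and the following two directions.

(J) For (R2), $d$ solves (\ref{QO}) with $\HH=H+\beta\,{\rm diag}(A_i^\top A_i)$. This QO splits into independent block QOs.

(P) For (R1) and $N=2$, $d$ is the direction of \cite[Algorithm 1]{JCTY} with its parameters $c=1$, $\tau_1=1$ and $M_2=0$. That is, each block solves its part of (\ref{QO}), with $\HH$ as in (J), and with $E_id_i\leqslant s(x)/2$ in place of the shared constraints. The result is kept only if the multipliers of these constraints satisfy $\|\mu^1-\mu^2\|\leqslant M_1\|d\|$. If it is not kept, $d$ solves (\ref{QO}) with $\HH=H+\beta A^\top A$.

In both cases fix $\rho,\sigma\in(0,1)$ and set $u^+=u+td$, where $t$ is the largest of $1,\sigma,\sigma^2,\dots$ with $\Lb(u+td,\lambda)\leqslant\Lb(u,\lambda)-\rho t\|d\|_\HH^2$.

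\begin{lemma}\label{L1}
For $\beta\geqslant1$, these are $(\rho\kappa_1,K\beta)$-descent steps with $\tilde u=u+d$, and
\begin{equation}\label{D3}
\Lb(u,\lambda)-\Lb(\tilde u,\lambda)\leqslant KD.
\end{equation}
The constant $K$ is independent of $\beta$, $u$, $\lambda$ and $H$.
\end{lemma}

\pf Write $\nabla=\nabla_u\Lb(u,\lambda)$. In all cases $u+d\in\U$. Since $0$ is feasible for each QO, $\nabla^\top d\leqslant-\|d\|_\HH^2$. We claim that
\[
-\nabla-\HH d-\zeta\in N_\U(u+d)\quad\text{for some }\zeta\text{ with }\|\zeta\|\leqslant M_1\|E\|\,\|d\|.
\]
If $d$ solves (\ref{QO}), take $\zeta=0$. For a split direction in (P), let $\mu=\min\{\mu^1,\mu^2\}$ componentwise. If $\mu_j>0$, both blocks use their whole share, so the $j$th shared constraint is active at $u+d$. Hence $\zeta_i=E_i^\top(\mu^i-\mu)$ works.

We have $\kappa_1\|d\|^2\leqslant\|d\|_\HH^2$ and $\beta\|Ad\|^2\leqslant(N+1)\|d\|_\HH^2$. With $\Lambda=N+1+L/\kappa_1$, it follows that
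\begin{equation}\label{Tay}
|\Lb(u+td,\lambda)-\Lb(u,\lambda)-t\nabla^\top d|\leqslant\tfrac12\Lambda t^2\|d\|_\HH^2,\qquad t\in[0,1].
\end{equation}
So the accepted step is at least $t_0=\min\{1,2\sigma(1-\rho)/\Lambda\}$. The line search gives (\ref{D1}) and $\|d\|_\HH^2\leqslant D/(\rho t_0)$.

Take $e=\nabla_u\Lb(u+d,\lambda)-\nabla-\HH d-\zeta$. Since $\|\HH\|\leqslant\kappa_2+\beta\|A\|^2$, each of $\|d\|$, $\|\HH d\|$ and $\beta\|A^\top Ad\|$ is $O(\sqrt\beta\,\|d\|_\HH)$. Together with $\tilde u-u^+=(1-t)d$, this proves (\ref{D2}). Finally, (\ref{Tay}) at the accepted step gives $-\nabla^\top d=O(D)$, and then (\ref{Tay}) at $t=1$ gives (\ref{D3}). \epf

\begin{remark}\label{R1}\rm
For SQO steps, (\ref{W}) therefore reads $\xi_0\leqslant\xi\leqslant c_0\beta$, with $\xi_0,c_0>0$ independent of $\beta$. For example, $\xi=\sqrt\beta$ satisfies it for all large $\beta$.
\end{remark}

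\begin{remark}\rm
The direct ADMM is also covered. Let $\U$ be a product of $N$ blocks, let $A_i^\top A_i\succeq\kappa I$ with $\kappa>0$, and let $\beta\geqslant2L/\kappa$. Minimize $\Lb$ once over each block, in any order. Each subproblem is $\beta\kappa/2$-strongly convex, so (\ref{D1}) holds with $\eta=\beta\kappa/4$. With $\tilde u=u^+$, the block optimality conditions give $\|e\|\leqslant\sqrt N(L+\beta\|A\|^2)\|u^+-u\|$. Hence $M=O(\beta)$, and (\ref{D3}) is trivial.
\end{remark}

\section{Global convergence and iterative complexity}
Let $\CC=\range A^\top-\cone G^\top$, a closed convex cone. For $c\in\CC$, consider a linear program and its penalized version:
\[
p(c)=\min_{v\in\Fe}c^\top v,\qquad q(c)=\min_{v\in\U}\Big\{c^\top v+\tfrac\beta2\|r(v)\|^2\Big\},\qquad g(c)=p(c)-q(c)\geqslant0.
\]
If $c=A^\top\nu-G^\top\mu$ with $\mu\geqslant0$, then $c^\top v\geqslant\nu^\top(r(v)+b)-\mu^\top h$ on $\U$. So both problems are bounded below, and both minima are attained by the Frank--Wolfe theorem. By strict convexity in $r$, all minimizers for $q(c)$ have the same residual, denoted by $\hat r(c)$. If $0\in c+\beta A^\top r(v)+N_\U(v)$, then $c\in\CC$ and $v$ is such a minimizer.

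The next lemma is a form of classical polyhedral sensitivity; compare \cite{MS} and \cite[Section 4]{ZL}. We prove it to obtain the constant $\chi$.

\begin{lemma}\label{L2}
{\bf(i)} If $u\in\U$ minimizes $c^\top v$ over $\{v\in\U:Av=Au\}$, then $c^\top v$ has a minimizer $\hat u$ over $\Fe$ with $\|\hat u-u\|\leqslant\chi\|r(u)\|$.

{\bf(ii)} $\|\hat r(c)-\hat r(c')\|\leqslant(\chi/\beta)\|c-c'\|$ for all $c,c'\in\CC$.
\end{lemma}

\pf (i) Fix $\varepsilon>0$. For $t\in[0,1]$, let $u(t)$ minimize $c^\top v+\frac\varepsilon2\|v-u\|^2$ over $\{v\in\U:r(v)=tr(u)\}$. This set is nonempty by convexity, and $u(1)=u$. Let $T_I$ be the set of $t\in[0,1]$ for which some $v\in\U$ satisfies
\[
r(v)=tr(u),\qquad G_Iv=h_I,\qquad -c-\varepsilon(v-u)\in\range A^\top+\cone G_I^\top.
\]
Such a $v$ equals $u(t)$. Each $T_I$ is a projection of a polyhedron, so it is a closed interval or empty, and these finitely many sets cover $[0,1]$. For $t,t'\in T_I$, the vector $w=u(t)-u(t')$ satisfies the conditions in (\ref{chi}). Thus $\|w\|\leqslant\chi|t-t'|\,\|r(u)\|$. Adding over consecutive intervals gives $\|u(0)-u\|\leqslant\chi\|r(u)\|$. Any accumulation point of $u(0)$ as $\varepsilon\to0$ can serve as $\hat u$.

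(ii) Put $c_t=c+t(c'-c)$. Now let $T_I$ be the set of $t\in[0,1]$ for which some $v\in\U$ satisfies $G_Iv=h_I$ and $-c_t-\beta A^\top r(v)\in\cone G_I^\top$. Again the nonempty $T_I$ are closed intervals covering $[0,1]$. For $t,t'\in T_I$, the vector $\delta=\hat r(c_t)-\hat r(c_{t'})$ lies in $A\ker G_I$. By (\ref{chi}), $\delta=Aw$ for some $w\in\ker G_I$ with $\|w\|\leqslant\chi\|\delta\|$. Multiplying the two optimality conditions by $w$ and subtracting, we get
\[
\beta\|\delta\|^2=-(c_t-c_{t'})^\top w\leqslant\chi\|c_t-c_{t'}\|\,\|\delta\|.
\]
Adding over consecutive intervals proves the claim. \epf

\begin{lemma}\label{L3}
For $c,c'\in\CC$ and any $\delta$,
\begin{align}
g(c+A^\top\delta)&\leqslant g(c)-\delta^\top\hat r(c)+\tfrac1{2\beta}\|\delta\|^2,\label{g1}\\
g(c)&\geqslant\tfrac\beta2\|\hat r(c)\|^2,\label{g2}\\
|g(c')-g(c)|&\leqslant\chi\|\hat r(c)\|\,\|c'-c\|+\tfrac{\chi^2}{2\beta}\|c'-c\|^2,\label{g3}\\
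g(c')&\leqslant2g(c)+\tfrac{\chi^2}{\beta}\|c'-c\|^2.\label{g4}
\end{align}
\end{lemma}

\pf The optimality condition for $q(c)$ gives
\[
c^\top v+\tfrac\beta2\|r(v)\|^2\geqslant q(c)+\tfrac\beta2\|r(v)-\hat r(c)\|^2,\qquad v\in\U.
\]
Add $\delta^\top Av=\delta^\top(b+r(v))$ and minimize the right side over $r(v)$. This yields $q(c+A^\top\delta)\geqslant q(c)+\delta^\top(b+\hat r(c))-\|\delta\|^2/(2\beta)$. Since $p(c+A^\top\delta)=p(c)+\delta^\top b$, (\ref{g1}) follows. Taking $\delta=\beta\hat r(c)$ and using $g\geqslant0$ gives (\ref{g2}).

The functions $p(c_t)$ and $q(c_t)$ are finite, concave and upper semicontinuous on $[0,1]$, hence absolutely continuous. For almost every $t$, their derivatives are $(c'-c)^\top\hat u$ and $(c'-c)^\top u$, where $\hat u$ and $u$ are \emph{any} respective minimizers. By Lemma \ref{L2}, they can be chosen with
\[
\|\hat u-u\|\leqslant\chi\|\hat r(c_t)\|\leqslant\chi\|\hat r(c)\|+t(\chi^2/\beta)\|c'-c\|.
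\]
Integration gives (\ref{g3}). Young's inequality and (\ref{g2}) then give (\ref{g4}). \epf

Define the merit function
\begin{equation}\label{Phi}
\Phi(u,\lambda)=\Lb(u,\lambda)+16\,W(\nabla F(u)-A^\top\lambda),\qquad
W(z)=\min_{c\in\CC}\Big\{g(c)+\frac{9\chi^2}{2\beta}\|z-c\|^2\Big\}.
\end{equation}
The minimum is attained because $g$ is continuous and nonnegative. At a KKT pair the $W$ term vanishes and $\Phi=F$. The algorithm never evaluates $\Phi$.

Since $M\geqslant\eta$, condition (\ref{W}) implies $\beta\geqslant10^4\chi^2L$. So the following lemma applies whenever (\ref{W}) holds.

\begin{lemma}\label{L4}
Let $\beta\geqslant144\chi^2L$. For every $u\in\U$ and every $\lambda$, there is $\hat u\in\Fe$ with
\[
\Phi(u,\lambda)\geqslant F(\hat u)+\tfrac L8\|\hat u-u\|^2.
\]
\end{lemma}

\pf Let $v$ minimize the strongly convex function $\Lb(\cdot,\lambda)+L\|\cdot-u\|^2$ over $\U$. Put $c'=\nabla F(v)-A^\top\lambda+2L(v-u)$. Then $v$ is a minimizer for $q(c')$. By Lemma \ref{L2}(i), there is a minimizer $\hat u$ for $p(c')$ with $\|\hat u-v\|\leqslant\chi\|r(v)\|$. Since $g(c')=c'^\top(\hat u-v)-\frac\beta2\|r(v)\|^2$,
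\begin{align*}
\Lb(v,\lambda)+g(c')&=F(v)+\nabla F(v)^\top(\hat u-v)+2L(v-u)^\top(\hat u-v)\\
&\geqslant F(\hat u)-\tfrac{5L}2\|\hat u-v\|^2-\tfrac L2\|v-u\|^2.
\end{align*}
Also $\Lb(u,\lambda)\geqslant\Lb(v,\lambda)+L\|v-u\|^2$, and $g(c')\geqslant3L\|\hat u-v\|^2$ by (\ref{g2}). Therefore
\[
\Lb(u,\lambda)+2g(c')\geqslant F(\hat u)+\tfrac L2\|\hat u-v\|^2+\tfrac L2\|v-u\|^2.
\]
Let $z=\nabla F(u)-A^\top\lambda$, and let $c$ attain $W(z)$. Since $\|c'-z\|\leqslant3L\|v-u\|$, (\ref{g4}) gives
\[
2g(c')\leqslant4g(c)+\tfrac{4\chi^2}\beta\|z-c\|^2+\tfrac{36\chi^2L^2}\beta\|v-u\|^2\leqslant4W(z)+\tfrac L4\|v-u\|^2.
\]
The last two displays and $\|\hat u-u\|^2\leqslant2\|\hat u-v\|^2+2\|v-u\|^2$ finish the proof. \epf

The dual step raises the ALF. The central estimate shows that it lowers $16W$ by more.

\begin{lemma}\label{L5}
If {\rm(\ref{W})} holds, then $\Phi_k:=\Phi(u_k,\lambda_k)$ satisfies
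\begin{equation}\label{desc}
\Phi_k-\Phi_{k+1}\geqslant\delta_k^2:=\tfrac12D_k+\xi\|r(u_{k+1})\|^2.
\end{equation}
\end{lemma}

\pf Drop the index $k$, and put
\[
r^+=r(u^+),\quad R=\|r^+\|,\quad\Delta=\nabla F(u^+)-\nabla F(u),\quad z=\nabla F(u)-A^\top\lambda.
\]
The next argument of $W$ is $z^+=z+\Delta+\xi A^\top r^+$. Let $c$ attain $W(z)$. We first show that $\hat r(c)$ is close to $r^+$.

The point $\tilde u$ is a minimizer for $q(\tilde c)$, where $\tilde c=\nabla F(\tilde u)-A^\top\lambda-e$. Thus $\hat r(\tilde c)=r(\tilde u)$. Set
\[
S=\tfrac\chi\beta\|c-\tilde c\|,\quad\alpha=\tfrac\chi\beta\|z-\tilde c\|,\quad\alpha'=\|r(\tilde u)-r^+\|,\quad Z=\tfrac\chi\beta\big(\|\Delta\|+\sqrt{MD}\big).
\]
We have $\|z-\tilde c\|\leqslant\|\Delta\|+L\|\tilde u-u^+\|+\|e\|$ and $\alpha'\leqslant\chi\|A^\top A(\tilde u-u^+)\|$. So $\alpha+\alpha'\leqslant Z$ by (\ref{D2}). Compare $c$ with $\tilde c$ in the definition of $W(z)$, and apply (\ref{g3}) at $\tilde c$:
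\[
\tfrac92\big((S-\alpha)^2-\alpha^2\big)\leqslant\frac{g(\tilde c)-g(c)}\beta\leqslant\|r(\tilde u)\|S+\tfrac12S^2.
\]
Hence $4S\leqslant R+\alpha'+9\alpha$. With Lemma \ref{L2}(ii), this gives
\begin{equation}\label{near}
\|\hat r(c)-r^+\|\leqslant S+\alpha'\leqslant\frac{R+9Z}4,\qquad
\frac\chi\beta\|z-c\|\leqslant S+\alpha\leqslant\frac{R+13Z}4.
\end{equation}

Now use $c+\xi A^\top r^+\in\CC$ as a trial point for $W(z^+)$. By (\ref{g1}), (\ref{near}), $\xi\leqslant\beta$ and $\chi\|\Delta\|/\beta\leqslant Z$,
\begin{align*}
W(z^+)-W(z)&\leqslant-\xi\,\hat r(c)^\top r^++\frac{\xi^2R^2}{2\beta}+\frac{9\chi^2}\beta\|z-c\|\,\|\Delta\|+\frac{9\chi^2}{2\beta}\|\Delta\|^2\\
&\leqslant-\tfrac14\xi R^2+\tfrac94R\big(\xi Z+\chi\|\Delta\|\big)+34\,\chi\|\Delta\|Z.
\end{align*}
The lower end of (\ref{W}) and (\ref{D1}) give $\chi\|\Delta\|\leqslant\chi L\sqrt{D/\eta}\leqslant0.01\sqrt{\xi D}$. The upper end then gives $Z\leqslant0.02\sqrt{D/\xi}$. Consequently,
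\[
W(z^+)-W(z)\leqslant-\tfrac14\xi R^2+0.07R\sqrt{\xi D}+0.007D\leqslant-\tfrac18\xi R^2+\tfrac1{32}D.
\]
Multiply by $16$ and add the identity $\Lb(u^+,\lambda^+)-\Lb(u,\lambda)=-D+\xi R^2$. \epf

With $\tilde\lambda_k=\lambda_k-\beta r(\tilde u_k)$, we have
\begin{equation}\label{nk}
n_k:=e_k-\nabla F(\tilde u_k)+A^\top\tilde\lambda_k\in N_\U(\tilde u_k).
\end{equation}
So $(\tilde u_k,\tilde\lambda_k)$ is an \emph{$\epsilon$-KKT pair} in the usual sense when $\|e_k\|\leqslant\epsilon$ and $\|r(\tilde u_k)\|\leqslant\epsilon$. We write $\epsilon_k=\|e_k\|+\|r(\tilde u_k)\|$.

\begin{theorem}\label{T1}
Suppose that Assumption {\rm\ref{A1}} and {\rm(\ref{W})} hold. Then every run of Algorithm 1 satisfies
\begin{equation}\label{sum}
\sum_{k=0}^\infty\Big(\frac{\|e_k\|^2}M+\xi\|r(\tilde u_k)\|^2\Big)\leqslant3C_0,
\end{equation}
where
\[
C_0:=\Phi_0-F_{\rm low}\leqslant\Lb(u_0,\lambda_0)-F_{\rm low}+\frac{72\chi^2}\beta\|\nabla F(u_0)-A^\top\lambda_0\|^2.
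\]
In particular, an $\epsilon$-KKT pair appears within $3C_0\max\{M,1/\xi\}\epsilon^{-2}+1$ iterations. Every accumulation point of $\{u_k\}$ is a KKT point of {\rm(\ref{Q})}. If $F$ has bounded level sets on $\Fe$, then $\{u_k\}$ is bounded.
\end{theorem}

\pf Lemmas \ref{L4} and \ref{L5} give $\sum_k\delta_k^2\leqslant C_0$. By (\ref{D2}) and (\ref{W}), $\|e_k\|^2\leqslant MD_k$ and $\xi\|r(\tilde u_k)-r(u_{k+1})\|^2\leqslant10^{-4}D_k$. So the $k$th term of (\ref{sum}) is at most $3\delta_k^2$. This proves (\ref{sum}) and the iteration count. The bound on $C_0$ follows by taking $c=0$ in (\ref{Phi}). We also have
\begin{equation}\label{Od}
\|u_{k+1}-u_k\|+\|\lambda_{k+1}-\lambda_k\|+\|\tilde u_k-u_k\|+\epsilon_k=O(\delta_k),\qquad\delta_k\to0.
\end{equation}

Let $u_k\to u_*$ along a subsequence. Then $\tilde u_k\to u_*\in\Fe$ along it, and we may assume that the active set $I$ of $\tilde u_k$ is constant. By (\ref{nk}), $e_k-\nabla F(\tilde u_k)$ belongs to the closed cone $\range A^\top+\cone G_I^\top$. Hence so does $-\nabla F(u_*)$, and $u_*$ is a KKT point. The last claim follows from $\Phi_k\leqslant\Phi_0$ and Lemma \ref{L4}. \epf

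For first-order methods the order $\epsilon^{-2}$ cannot be improved, even without constraints \cite{CDHS}. To study convergence of the whole sequence, we pass to nearby feasible points.

\begin{lemma}\label{L6}
Under the hypotheses of Theorem {\rm\ref{T1}}, for all large $k$ there is $\hat u_k\in\Fe$ such that every constraint active at $\tilde u_k$ is active at $\hat u_k$, and
\[
\|\hat u_k-\tilde u_k\|=O(\epsilon_k),\qquad\dist\big(0,\nabla F(\hat u_k)+N_\Fe(\hat u_k)\big)=O(\epsilon_k).
\]
\end{lemma}

\pf The image under $r$ of a face of $\U$ is closed. So $\|r\|$ is bounded away from zero on each of the finitely many faces that miss $\Fe$. Let $I$ be the active set of $\tilde u_k$. For large $k$, the face $\{v\in\U:G_Iv=h_I\}$ therefore meets $\Fe$. Lemma \ref{L2}(i) with $c=-\sum_{j\in I}G_j^\top$ gives a feasible $\hat u_k$ on this face, within $\chi\|r(\tilde u_k)\|$ of $\tilde u_k$. Then $n_k-A^\top\tilde\lambda_k\in N_\Fe(\hat u_k)$, and (\ref{nk}) gives the last estimate. \epf

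\begin{theorem}\label{T2}
In the setting of Theorem {\rm\ref{T1}}, suppose that all steps satisfy {\rm(\ref{D3})} with a common $K$. Let $u_*$ be an accumulation point of $\{u_k\}$. Suppose that, for some $\theta\in[\frac12,1)$ and $C>0$,
\begin{equation}\label{KL}
[F(v)-F(u_*)]_+^\theta\leqslant C\dist\big(0,\nabla F(v)+N_\Fe(v)\big)\quad\text{for all }v\in\Fe\text{ near }u_*.
\end{equation}
Then $\{(u_k,\lambda_k)\}$ has finite length and converges to a KKT pair. If $\theta=\frac12$, the convergence is R-linear.
\end{theorem}

Inequality (\ref{KL}) holds for every real-analytic $F$ \cite{BDL}, and with $\theta=\frac12$ for every quadratic $F$ \cite{LP}. The set of multipliers may be unbounded.

\medskip
\pf We first show that, for large $k$,
\begin{equation}\label{PF}
|\Phi_k-F(\hat u_k)|=O(\delta_k^2).
\end{equation}
By Lemma \ref{L6}, $n_k^\top(\hat u_k-\tilde u_k)=0$. Equivalently, $-\tilde\lambda_k^\top r(\tilde u_k)=(\nabla F(\tilde u_k)-e_k)^\top(\hat u_k-\tilde u_k)$. With (\ref{Od}), this gives $\Lb(\tilde u_k,\lambda_k)=F(\hat u_k)+O(\delta_k^2)$. Next,
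\[
e_k^\top(u_k-\tilde u_k)-\tfrac L2\|u_k-\tilde u_k\|^2\leqslant\Lb(u_k,\lambda_k)-\Lb(\tilde u_k,\lambda_k)\leqslant KD_k,
\]
so this difference is $O(\delta_k^2)$. Finally, the feasible point $\hat u_k$ minimizes $-n_k^\top v$ over $\U$, so $g(-n_k)=0$. Since $\nabla F(u_k)-A^\top\lambda_k+n_k=O(\delta_k)$, the $W$ term of $\Phi_k$ is $O(\delta_k^2)$. This proves (\ref{PF}).

It follows that $a_k:=\Phi_k-F(u_*)$ decreases to $0$. The rest is the standard argument of \cite{ABS}. If $k$ is large and $u_k$ is in a small ball around $u_*$, then (\ref{KL}), (\ref{PF}) and Lemma \ref{L6} give $a_k^\theta\leqslant C'\delta_k$. By (\ref{desc}) and concavity,
\[
(1-\theta)\delta_k\leqslant C'\big(a_k^{1-\theta}-a_{k+1}^{1-\theta}\big).
\]
This also holds if $a_k=0$, because then $\delta_k=0$. Start at a large index for which $a_k$ and $\|u_k-u_*\|$ are small. Summation and (\ref{Od}) show by induction that the iterates stay in the ball and that $\sum_{j\geqslant k}\delta_j=O(a_k^{1-\theta})$. So the sequence has finite length, and its limit is a KKT pair by (\ref{nk}). If $\theta=\frac12$, then $a_k\leqslant C'^2(a_k-a_{k+1})$, which gives the linear rate. \epf

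\section{Sharpness of the dual step window}
Consider the two-variable problem
\begin{equation}\label{Ex}
\min\ F(x,y)\quad{\rm s.t.}\quad y/\chi=0,\quad(x,y)\in\U=\R^2,
\end{equation}
with $F=0$ or $F=Lxy$. Both choices satisfy Assumption \ref{A1}, and the constant defined in Section 2 equals $\chi$.

\begin{theorem}\label{T3}
There is an absolute constant $\Gamma$ with the following property. Let $\beta,\chi>0$, $0<L\leqslant\eta$ and $M\geqslant\Gamma\eta$.

{\bf(i)} If $\xi<\chi^2L^2/(2\eta)$, some run of Algorithm 1 on {\rm(\ref{Ex})} has unbounded residuals $r(u_k)$.

{\bf(ii)} The same is true if $\xi\geqslant\Gamma\min\{\beta,\ \beta^2/(\chi^2M)\}$.

{\bf(iii)} If $\beta/\chi^2+\eta\leqslant\frac L4\sqrt{M/\eta}$ and $F=Lxy$, then from every $(u,\lambda)$ there is an $(\eta,M)$-descent step with $|r(u^+)|\geqslant|r(u)|$. Hence no rule for choosing the multipliers can guarantee $r(u_k)\to0$.
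\end{theorem}

\pf Put $\bar\beta=\beta/\chi^2$, $\bar\xi=\xi/\chi^2$ and $\ell=-\lambda/\chi$. Then
\[
\Lb=F+\ell y+\tfrac12\bar\beta y^2,\qquad\ell_{k+1}=\ell_k+\bar\xi y_{k+1}.
\]
We always take $\tilde u=u^+$, and we assume $\Gamma\geqslant9$. The runs in (i) and (ii) use unit SQO steps (\ref{QO}) with $\HH=\kappa I+\beta A^\top A$.

(i) Take $F=Lxy$ and $\kappa=2\eta$. Then $D\geqslant\frac12\|d\|_\HH^2\geqslant\eta\|d\|^2$ and $\|e\|=\|(\nabla^2F-\kappa I)d\|\leqslant3\eta\|d\|$. So these are $(\eta,M)$-descent steps. They read
\[
Ly_k+\kappa(x_{k+1}-x_k)=0,\qquad Lx_k+\ell_k+\bar\beta y_{k+1}+\kappa(y_{k+1}-y_k)=0.
\]
The sequence $y_k=(1+\vartheta)^k$, $x_k=-Ly_k/(\kappa\vartheta)$, $\ell_k=\bar\xi(1+\vartheta)y_k/\vartheta$ is a run whenever $\vartheta\neq0$ solves
\[
(\kappa+\bar\beta)\vartheta^2+(\bar\beta+\bar\xi)\vartheta+\bar\xi-L^2/\kappa=0.
\]
The constant term is negative, so there is a root $\vartheta>0$.

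(ii) Take $F=0$ and let $\kappa$ vary in $[\eta,M]$. Then $x$ stays fixed, $D=(\kappa+\bar\beta/2)\|d\|^2$ and $e=-\kappa d$. So these are $(\eta,M)$-descent steps. With $\tau=1/(\kappa+\bar\beta)$, an iteration reads
\[
y^+=(1-\bar\beta\tau)y-\tau\ell,\qquad\ell^+=\ell+\bar\xi y^+.
\]
Here $\tau$ may be any number between $\tau_0=1/(M+\bar\beta)$ and $\tau_1=1/(\eta+\bar\beta)$. The characteristic polynomial of this map takes the value $4-2\bar\beta\tau-\bar\xi\tau$ at $-1$. If $\bar\xi\tau_1\geqslant4$, the choice $\tau=\tau_1$ gives an eigenvalue below $-1$. Its eigenvector has $y\neq0$, and we are done.

Suppose now that $\bar\xi<4(\eta+\bar\beta)$. Then $\bar\beta<M$, since otherwise $\Gamma\bar\beta\leqslant\bar\xi<8\bar\beta$. Therefore $\Gamma\bar\beta^2/M\leqslant\bar\xi<8M$. Put $\omega=\sqrt{\bar\xi\tau_0}$. We obtain
\[
\frac{\omega^2}4\leqslant\frac{\eta+\bar\beta}M\leqslant\frac1\Gamma+\sqrt{\frac8\Gamma},\qquad
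\Big(\frac{\bar\beta\tau_0}\omega\Big)^2\leqslant\frac{\bar\beta^2}{M\bar\xi}\leqslant\frac1\Gamma.
\]
For large $\Gamma$, both $\tau_0$ and $4\tau_0$ are thus allowed. In the coordinates $(y,\tau_0\ell/\omega)$, the iteration with $\tau=j\tau_0$, $j\in\{1,4\}$, has the matrix
\[
S_j=I+\omega\big(J_j+o(1)\big),\qquad J_j=\begin{pmatrix}0&-j\\1&0\end{pmatrix},
\]
where $o(1)\to0$ as $\Gamma\to\infty$, uniformly in the other parameters. Hence, with the same uniformity,
\[
S_4^{\lfloor\pi/(4\omega)\rfloor}S_1^{\lfloor\pi/(2\omega)\rfloor}\longrightarrow
e^{\pi J_4/4}e^{\pi J_1/2}=\tfrac12J_4J_1={\rm diag}\big(-2,-\tfrac12\big).
\]
For a large absolute $\Gamma$, this product has an eigenvalue below $-1$ with an eigenvector close to $(1,0)$. Repeating this pattern of steps from that eigenvector makes $y_k$ unbounded.

(iii) Put $Q=\sqrt{M/\eta}$; the hypothesis implies $Q\geqslant4$. Let $\psi=Lx+\ell+\bar\beta y$ be the partial derivative of $\Lb$ in $y$.

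If $|\psi|\leqslant LQ|y|/2$, keep $y$ and set $x^+=x-Ly/\eta$. Then $D=L^2y^2/\eta=\eta(x^+-x)^2$, and
\[
\|e\|^2=L^2y^2+(\psi-L^2y/\eta)^2\leqslant L^2y^2\big(1+(Q/2+1)^2\big)\leqslant Q^2L^2y^2=MD.
\]
Otherwise keep $x$ and set $y^+=y+\varsigma$, where $\varsigma=-\psi/(\bar\beta+\eta)$. Then $|\varsigma|\geqslant2|y|$, so $|y|\leqslant|y^+|\leqslant\frac32|\varsigma|$. Moreover $D=(\eta+\bar\beta/2)\varsigma^2$ and $\|e\|^2=(Ly^+)^2+\eta^2\varsigma^2\leqslant4\eta D\leqslant MD$. \epf

For $\eta\geqslant L$, the window (\ref{W}) is nonempty exactly when $\beta\geqslant10^4\chi^2L\sqrt{M/\eta}$. For $\eta=L$ and large $M/\eta$, part (iii) applies whenever $\beta\leqslant\frac18\chi^2L\sqrt{M/\eta}$. So in this case the classical multiplier update needs the smallest possible penalty, up to a constant factor. Part (i) includes all $\xi\leqslant0$.

\begin{remark}\rm
The instability is local. The runs in (i) and (ii) can be scaled down, so even with a box around the origin they start arbitrarily close to an optimal KKT pair and reach a fixed residual. Thus (\ref{sum}) fails with any constant in place of $3$.

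In this local sense, (ii) holds for \emph{every} pair $(A,G)$ with its own $\chi$. Choose $I$ and a unit vector $w\in\ker G_I$ with $P_IA^\top Aw=w/\chi^2$. Take $b=0$, $h_I=0$, $h_j=1$ for $j\notin I$, and $F(u)=-\sum_{j\in I}G_ju$. The substitution $u=yw$, $\lambda=-\chi^2\ell Aw$ reproduces the run of (ii) while $(y,\ell)$ is small, because $N_\U(u)$ then absorbs the component of $\nabla_u\Lb$ in $\range G_I^\top$.
\end{remark}

\section{Superlinear and quadratic rates of convergence}
We return to problem (\ref{P}) and its shared inequalities. A move from $x\in\X$ to $x'\in\X$ is called \emph{safe} if
\begin{equation}\label{safe}
\sum_{i=1}^N[E_i(x_i'-x_i)]_+\leqslant s(x).
\end{equation}
This says that the slack can be divided into nonnegative shares, not necessarily equal, which no block exceeds. Equivalently, $\Fe_+$ contains every \emph{mixture} of $x$ and $x'$, in which each block takes either its old or its new value. All split steps of \cite{JCTY} are safe, for every value of the contraction parameter $c$. The same condition appears in congestion-free network updates \cite{SWAN,BFW}.

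\begin{definition}
Let $x^*\in\Fe_+$. Let $J^*=\{j:s_j(x^*)=0\}$, and let $T_i$ be the tangent cone of $\X_i$ at $x_i^*$. A set $J\subseteq J^*$ is \emph{locked} if there are no $i$ and $w\in T_i$ with $(E_iw)_J\leqslant0$ and $(E_iw)_J\neq0$. The point $x^*$ is \emph{accessible} if no nonempty set is locked.
\end{definition}

\begin{theorem}\label{T4}
Suppose that $x^*$ is not accessible, and let $x^0\in\X$ satisfy $s(x^0)>0$. Then there are $C,\varrho>0$ such that every sequence of safe moves from $x^0$ satisfies $\|x^k-x^*\|\geqslant C\varrho^k$ for all $k$.
\end{theorem}

\pf Let $J\neq\emptyset$ be locked. Each cone $\{(E_iw)_J:w\in T_i\}$ is polyhedral, hence closed, and meets the nonpositive orthant only at $0$. By compactness, there is $K_0>0$ with $\|z\|_1\leqslant K_0\|[z]_+\|_1$ on all these cones.

For $x\in\X$, put $z_i(x)=(E_i(x_i-x_i^*))_J$, which lies in the $i$th cone, and $V(x)=\sum_i\|z_i(x)\|_1$. Then $s_J(x)=-\sum_iz_i(x)$, so $V(x^0)>0$. Consider a safe move from $x$ to $x'$. The mixture in which only block $i$ keeps its old value gives $z_i(x)\leqslant-\sum_{l\neq i}z_l(x')$. Hence $\|z_i(x)\|_1\leqslant K_0V(x')$, and so $V(x)\leqslant NK_0V(x')$. Since $V(x)=O(\|x-x^*\|)$, the claim holds with $\varrho=1/(NK_0)$. \epf

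\begin{remark}\rm
The obstruction occurs in regular problems. Take two scalar blocks and
\[
\min\ x_1+x_2\quad{\rm s.t.}\quad x_1-x_2\leqslant0,\quad-2x_1+x_2\leqslant0.
\]
The solution $0$ has multipliers $(3,2)$. It satisfies LICQ, strict complementarity and the strong second-order condition. Yet $J^*$ is locked, also after any small change of the data. So the fast convergence proved in \cite{JCTY} must come, on this problem, from the coupled QO.
\end{remark}

We now show that this is the only obstruction. Given a set $I$ of private constraints and a set $J$ of shared constraints, consider the following \emph{release procedure}. It resembles the successive creation of slack on saturated links in \cite{BFW}.

Set $J_0=J$. While $J_{l-1}\neq\emptyset$, look for a vector $w^l$, supported in one block, that does not increase the constraints in $I$ and satisfies $(Ew^l)_{J_{l-1}}\leqslant0$ and $(Ew^l)_{J_{l-1}}\neq0$. This takes one linear program per block. If there is no such vector, the procedure fails. Otherwise put $J_l=\{j\in J_{l-1}:(Ew^l)_j=0\}$. The choices are made by a fixed rule, so they depend only on $(I,J)$. If $J_\nu=\emptyset$ is reached, the procedure succeeds and returns the curve
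\[
\gamma(t)=\sum_{l=1}^\nu t^{3^{l-1}}w^l.
\]
For the active sets of an accessible point it succeeds, since it can fail only at a nonempty locked set. Conversely, a locked set stays inside every $J_l$, so success implies accessibility.

\begin{lemma}\label{L7}
Let $x^*$ be accessible, and let $\gamma$ be computed from its active sets. Let $t>0$ be sufficiently small, and let $v,v'\in\X$ be within $t^{3^\nu}$ of $x^*$. Then every mixture of $v+\gamma(t)$ and $v'+\gamma(t^2)$ lies in $\X$ and has positive slack $s$.
\end{lemma}

\pf Constraints that are inactive at $x^*$ hold strictly for small $t$. The active private constraints hold at $v$ and $v'$, and no $w^l$ increases them. Let $j\in J_{l-1}\setminus J_l$. Then $(Ew^{l'})_j=0$ for $l'<l$, and $(Ew^l)_j<0$. In a mixture, each $w^{l'}$ has the coefficient $t^{3^{l'-1}}$ or its square. So the $j$th slack is at least
\[
|(Ew^l)_j|\,t^{2\cdot3^{l-1}}-O\big(t^{3^l}\big),
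\]
which is positive for small $t$. \epf

Assume that a point $\bar x\in\X$ with $s(\bar x)>0$ is known. It need not satisfy the equalities. For $x\in\X$ and $t\in[0,1]$, let $R_t(x)=x+\vartheta(\bar x-x)$, where $\vartheta\in[0,1]$ is the smallest number for which the slack is at least $ts(\bar x)$. Then
\begin{equation}\label{Rt}
\vartheta\leqslant t+\max_j\frac{[-s_j(x)]_+}{s_j(\bar x)}.
\end{equation}

The method below uses Algorithm 1 to locate a solution and Newton steps to refine an estimate $v^k$ of it. The iterates $x^k$ follow this estimate by safe moves. The identification rule in Step 2 is that of Facchinei, Fischer and Kanzow \cite{FFK}.

\medskip
\noindent{\bf Algorithm 2}
\begin{description}
\item[Step 0 (Initial values)] Set $x^0=v^0=y=\bar x$, $u_0=(\bar x,s(\bar x))$, $t=\frac12$ and $k=0$. Choose $\lambda_0$, $\beta\geqslant1$ and $\xi$.
\item[Step 1 (Solve block QOs)] Do one iteration of Algorithm 1 on (R2), with direction (J) and the line search. Let $\tilde x^k$ be the $x$-part of $\tilde u_k$.
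\item[Step 2 (Refine the estimate)] Let $I$ and $J$ be the private and shared constraints whose slack at $\tilde x^k$ is at most $\sqrt{\epsilon_k}$. From $v^k$, take two Newton steps for $F$, subject to $Bx=a$ and to $I$ and $J$ as equalities. If the result $\hat v$ is defined, lies in $\Fe_+$ and satisfies $\|\hat v-\tilde x^k\|\leqslant\sqrt{\epsilon_k}$, set $v^{k+1}=\hat v$. Otherwise set $v^{k+1}=R_0(\tilde x^k)$.
\item[Step 3 (Update the target)] If $x^k\neq y$, go to Step 4. Otherwise replace $t$ by $t^2$ and run the release procedure on $(I,J)$. If it succeeds and $v^{k+1}+\gamma(t)$ lies in $\X$ with positive slack, let $y$ be this point. If not, let $y=R_t(v^{k+1})$.
\item[Step 4 (Safe move)] Set $x^{k+1}=x^k+\alpha(y-x^k)$, with the largest $\alpha\in[0,1]$ allowed by (\ref{safe}). Increase $k$ and return to Step 1.
\end{description}

The Newton steps decompose by block elimination, as in \cite{EJHF}. Put $m=m_1+|J|$. Block $i$ eliminates $x_i$ and its private multipliers from its own linear equations. This leaves at most $2m$ equations relating the coupling multiplier to $(B_ix_i,(E_ix_i)_J)$, unless the block is inconsistent. So only a linear system with $(N+1)m$ unknowns is solved jointly, whatever the sizes of the blocks.

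\begin{theorem}\label{T5}
Suppose that Assumption {\rm\ref{A1}} holds for {\rm(R2)}, that $F$ has bounded level sets on the feasible set, and that $\beta$ and $\xi$ satisfy {\rm(\ref{W})} with the constants of Lemma {\rm\ref{L1}}.

{\bf(i)} All moves from $x^k$ to $x^{k+1}$ are safe, and all $v^k$ are partially feasible. Every target $y$ is reached, and every accumulation point of the targets or of $\{v^k\}$ is a KKT point of {\rm(\ref{P})}. If $\{u_k\}$ converges, then $\{x^k\}$ converges to the $x$-part of its limit.

{\bf(ii)} Let $x^*$ be an accumulation point of $\{v^k\}$ near which $\nabla^2F$ is Lipschitz. Suppose that $d^\top\nabla^2F(x^*)d>0$ for every nonzero $d$ tangent to the feasible set at $x^*$ with $\nabla F(x^*)^\top d=0$. Then $v^k\to x^*$, $x^k\to x^*$ and $\|v^{k+1}-x^*\|=O(\|v^k-x^*\|^4)$. Moreover,
\[
\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)\quad\text{if and only if}\quad x^*\text{ is accessible.}
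\]
\end{theorem}

\pf (i) The first sentence holds by construction. Every target has positive slack, and hence so does every $x^k$. On the segment leading to a target, the slack is bounded below. So each move either reaches the target or has a length bounded below. Thus every target is reached, and $t\to0$.

By Theorem \ref{T1}, $\{\tilde x^k\}$ is bounded and $\epsilon_k\to0$. Since $\|[-s(\tilde x^k)]_+\|\leqslant\epsilon_k$, (\ref{Rt}) gives
\begin{equation}\label{R0}
\|R_0(\tilde x^k)-\tilde x^k\|=O(\epsilon_k).
\end{equation}
So $v^{k+1}-\tilde x^k\to0$. There are finitely many curves $\gamma$, so a target chosen at iteration $k$ is within $O(t)$ of $v^{k+1}$. The remaining claims follow from Theorem \ref{T1}, because $x^k$ lies on the segment between two consecutive targets.

(ii) Let $u_*=(x^*,s(x^*))$. The feasible sets of (\ref{P}) and (R2) are affinely isomorphic, so the second-order condition holds at $u_*$. It implies the error bound
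\begin{equation}\label{EB}
\|u-u_*\|\leqslant C\dist\big(0,\nabla F(u)+N_\Fe(u)\big)\quad\text{for }u\in\Fe\text{ near }u_*.
\end{equation}
Indeed, otherwise there are feasible points $u_*+t_jd_j$, with $t_j\downarrow0$ and unit vectors $d_j\to d$, at which the distance is $o(t_j)$. Then $\nabla F(u_*+t_jd_j)^\top d_j\leqslant o(t_j)$, whereas $\nabla F(u_*)^\top d_j\geqslant0$. Hence $\nabla F(u_*)^\top d=0$ and $d^\top\nabla^2F(u_*)d\leqslant0$, a contradiction.

By (\ref{EB}) and Lemma \ref{L6}, $\|\tilde u_k-u_*\|=O(\epsilon_k)$ whenever $k$ is large and $\tilde u_k$ lies in a fixed small ball around $u_*$. Since $\epsilon_k\to0$ and $\tilde u_{k+1}-\tilde u_k\to0$, the sequence eventually stays in this ball. Thus $u_k\to u_*$, and by (i), $v^k\to x^*$ and $x^k\to x^*$. As $\|\tilde x^k-x^*\|=O(\epsilon_k)$, the sets $I$ and $J$ in Step 2 are the active sets of $x^*$ for all large $k$.

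Let $x^*+T$ be the affine set on which the Newton steps are then taken. The subspace $T$ consists of tangent directions and is orthogonal to $\nabla F(x^*)$. So $\nabla^2F$ is uniformly positive definite on $T$ near $x^*$. For $v$ near $x^*$, the Newton point $v^+\in x^*+T$ is therefore unique. With $P$ the projector onto $T$, it satisfies
\[
P\nabla^2F(v)(v^+-x^*)=P\big(\nabla F(x^*)-\nabla F(v)-\nabla^2F(v)(x^*-v)\big)=O(\|v-x^*\|^2).
\]
Thus, for large $k$, $\hat v$ is defined and feasible, and $\|\hat v-x^*\|=O(\|v^k-x^*\|^4)$. If $\hat v$ is rejected, then $\sqrt{\epsilon_k}<\|\hat v-x^*\|+O(\epsilon_k)$. In that case (\ref{R0}) gives $\|v^{k+1}-x^*\|=O(\epsilon_k)=O(\|\hat v-x^*\|^2)$. This proves the fourth-order estimate. In particular, $\|v^k-x^*\|\leqslant2^{-3^k}$ for large $k$.

Suppose that $x^*$ is accessible. The $n$th target $y^n$ chosen in Step 3 uses $t_n=2^{-2^n}$ and an estimate $v^{k_n}$ with $k_n\geqslant n$. For large $n$, both $v^{k_n}$ and $v^{k_{n+1}}$ are within $2^{-3^n}\leqslant t_n^{3^\nu}$ of $x^*$. By Lemma \ref{L7}, $y^n=v^{k_n}+\gamma(t_n)$ and the move from $y^n$ to $y^{n+1}$ is safe. So eventually one new target is reached in every iteration. If $\nu\geqslant1$, then $\|y^n-x^*\|=(\|w^1\|+o(1))t_n$, and $t_{n+1}=t_n^2$ gives the quadratic rate. If $\nu=0$, then eventually $x^k=v^k$, and the rate follows from the fourth-order estimate.

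If $x^*$ is not accessible, Theorem \ref{T4} excludes even superlinear convergence. \epf

\section{Conclusions and perspectives}
The two devices of partially feasible distributed SQO each have a precise range of validity. One multiplier update per primal step works with every descent method when the dual step lies in the window (\ref{W}), and this window is sharp up to absolute constants. Slack sharing permits superlinear convergence exactly at accessible solutions. If only partial feasibility is required, the sequence $\{v^k\}$ converges rapidly under second-order sufficiency alone, with equality constraints present and without the coupled QO.

Three limitations suggest further work.

(i) The constant $10^4$ has not been optimized, and $\chi$ can be large and hard to compute. We have not tested practical choices of $\beta$ and $\xi$.

(ii) Algorithm 2 evaluates derivatives at $u_k$ and $v^k$, and the $O(\epsilon^{-2})$ bound refers to Step 1. A comparable bound for the safe iterates $x^k$ is not proved here.

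(iii) The best linear rate that safe moves can attain at an inaccessible solution remains to be determined.

\begin{thebibliography}{99}\small
\bibitem{ABS} H. Attouch, J. Bolte, B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, Math. Program. 137 (2013).
\bibitem{BDL} J. Bolte, A. Daniilidis, A. Lewis, The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, SIAM J. Optim. 17 (2007).
\bibitem{BFW} S. Brandt, K.-T. F\"orster, R. Wattenhofer, On consistent migration of flows in SDNs, IEEE INFOCOM (2016).
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020).
\bibitem{CHYY} C. Chen, B. He, Y. Ye, X. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, Math. Program. 155 (2016).
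\bibitem{DG} G. Di Pillo, L. Grippo, A new class of augmented Lagrangians in nonlinear programming, SIAM J. Control Optim. 17 (1979).
\bibitem{EJHF} A. Engelmann, Y. Jiang, B. Houska, T. Faulwasser, Decomposition of nonconvex optimization via bi-level distributed ALADIN, IEEE Trans. Control Netw. Syst. 7 (2020).
\bibitem{FFK} F. Facchinei, A. Fischer, C. Kanzow, On the accurate identification of active constraints, SIAM J. Optim. 9 (1998).
\bibitem{FP} Fixed-parameter ADMM for nonconvex nonsmooth optimization, arXiv:2612.33172.
\bibitem{SWAN} C.-Y. Hong et al., Achieving high utilization with software-driven WAN, ACM SIGCOMM (2013).
\bibitem{HL} M. Hong, Z.-Q. Luo, On the linear convergence of the alternating direction method of multipliers, Math. Program. 162 (2017).
\bibitem{HFD} B. Houska, J. Frasch, M. Diehl, An augmented Lagrangian based algorithm for distributed nonconvex optimization, SIAM J. Optim. 26 (2016).
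\bibitem{JCTY} J. Jian, W. Chen, C. Tang, J. Yin, A partially feasible distributed SQO method for two-block general linearly constrained smooth optimization, arXiv:2309.14835.
\bibitem{JMXH} J. Jian, G. Ma, X. Xu, D. Han, Monotone splitting SQP algorithms for two-block nonconvex optimization problems with general linear constraints and applications, arXiv:2301.12675.
\bibitem{LP} G. Li, T. K. Pong, Calculus of the exponent of Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods, Found. Comput. Math. 18 (2018).
\bibitem{LDHC} L. Li, K. Deng, J. Hu, C. Cui, Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization, arXiv:2611.40934.
\bibitem{MGMS} L. F. Maia, D. H. Gutman, R. D. C. Monteiro, G. N. Silva, An adaptive proximal ADMM for nonconvex linearly constrained composite programs, arXiv:2407.09927.
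\bibitem{MS} O. L. Mangasarian, T.-H. Shiau, Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems, SIAM J. Control Optim. 25 (1987).
\bibitem{SEF} G. Stomberg, A. Engelmann, T. Faulwasser, Decentralized non-convex optimization via bi-level SQP and ADMM, arXiv:2204.08786.
\bibitem{SS} K. Sun, X. A. Sun, Dual descent ALM and ADMM, arXiv:2109.13214.
\bibitem{WYZ} Y. Wang, W. Yin, J. Zeng, Global convergence of ADMM in nonconvex nonsmooth optimization, J. Sci. Comput. 78 (2019).
\bibitem{ZL} J. Zhang, Z.-Q. Luo, A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization, arXiv:2006.16440.
\end{thebibliography}
\end{document}
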